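# A Restarted Hybrid Method and a Sharp Summability Condition for Mappings of Asymptotically Quasi-Nonexpansive Type

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a hybrid method that uses no bound on the asymptotic errors of the mapping. On a separable closed convex set, it converges strongly to a fixed point of any fixed-point closed mapping whose errors, taken uniformly over some unknown neighbourhood of one fixed point, are summable against a prescribed weight sequence. The nearest fixed point can be found if this condition holds at that point and either the neighbourhood and a bound for the sum are known, or $I-T$ is demiclosed at zero. These results hold in Hilbert spaces and in a standard class of reflexive Banach spaces.

We also prove a converse on bounded sets in Hilbert space. For a family of nonincreasing error rates, one deterministic method works for all the corresponding mappings if and only if one weight sequence makes all the rates summable. Necessity holds even for weak convergence and uniformly $L$-Lipschitzian mappings, for each $L>\pi/2$.

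**Keywords:** Asymptotically quasi-nonexpansive type, Hybrid method, Restart, Unknown errors, Uniformly $L$-Lipschitzian

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $T:C\to C$ have fixed point set $F(T)\neq\emptyset$. A uniformly continuous $T$ is of *asymptotically quasi-nonexpansive type* (Sahu & Jung, 2003) when
$$\limsup_n\,\sup_{x\in C}(\|T^nx-p\|-\|x-p\|)\le0\quad\text{for each }p\in F(T).$$
We write
$$G_n=\sup_{p\in F(T)}\sup_{x\in C}(\|T^nx-p\|-\|x-p\|)\ge0. \tag{1}$$

The mapping is *uniformly $L$-Lipschitzian* if all its iterates are $L$-Lipschitz. It is *fixed-point closed* if $y_n\to y$ and $Ty_n-y_n\to0$ imply $Ty=y$. Every mapping with closed graph has this property. If the implication also holds when $y_n\rightharpoonup y$, then $I-T$ is *demiclosed at zero*.

In 2003, Nakajo and Takahashi approximated $P_{F(T)}x_0$, for nonexpansive $T$, by projecting $x_0$ onto outer approximations of $F(T)$. Kim and Xu (2006) and Qin, Su and Shang (2008) adapted this method to asymptotically nonexpansive mappings. Puturong then considered the scheme
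$$\begin{aligned}
z_n&=\beta_nx_n+(1-\beta_n)T^nx_n,\qquad y_n=\alpha_nx_n+(1-\alpha_n)T^nz_n,\\
C_n&=\{v\in C:\|y_n-v\|^2\le\alpha_n\|x_n-v\|^2+(1-\alpha_n)(\|z_n-v\|^2+G_n^2+2G_n\operatorname{diam}C)\},\\
Q_n&=\{v\in C:\langle x_0-x_n,x_n-v\rangle\ge0\},\qquad x_{n+1}=P_{C_n\cap Q_n}x_0.
\end{aligned} \tag{2}$$
Theorem 3.1 of that paper asserts that $x_n\to P_{F(T)}x_0$ when $C$ is bounded, $T$ is uniformly $L$-Lipschitzian, $\sum G_n<\infty$, $\sup\alpha_n<1$ and $\beta_n\to1$. We comment on its proof in Remark 3.1.

In 2008, Takahashi, Takeuchi and Kubota introduced the shrinking projection method, whose outer approximations are nested. Bauschke, Chen and Wang (2014) showed that for quasi-nonexpansive mappings such a method needs only fixed-point closedness.

In 2012 and 2013, Qin and Wang, and then Hao, treated errors of the kind (1) in Banach spaces. In the notation of Section 2, the typical step is
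$$\begin{aligned}
y_n&=J^{-1}(\alpha_nJx_n+(1-\alpha_n)JT^nx_n),\\
C_{n+1}&=\{z\in C_n:\phi(z,y_n)\le\phi(z,x_n)+\xi_n\},\qquad x_{n+1}=\Pi_{C_{n+1}}x_0,
\end{aligned} \tag{3}$$
where $\xi_n=\sup_{p\in F(T)}\sup_{x\in C}(\phi(p,T^nx)-\phi(p,x))$. Strong convergence is obtained for closed, asymptotically regular mappings with $\xi_n\to0$. These are the closest results known to us.

Both (2) and (3) require an estimate on all of $C$ and at all fixed points, and both use its numerical value at every step. Our aim is to determine how much of this information is needed.

Theorem 3.1 finds a fixed point of a fixed-point closed mapping under a weighted summability condition at one fixed point. For separable $C$ the condition is local, and the method knows neither the point, nor the neighbourhood, nor the errors. Given only a bound for $\sum G_n$, the method yields Puturong's conclusion without the Lipschitz hypothesis. Theorem 3.2 finds the nearest fixed point without any such bound, provided the condition holds there and $I-T$ is demiclosed at zero.

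Theorem 3.3 shows that, for nonincreasing rates and deterministic methods, weighted summability is also necessary. It is similar in spirit to the result of Bakushinskii (1984) on regularization with an unknown noise level. The ideas of trying hypotheses until they are refuted, and of defeating a method by repeatedly changing the target, go back to Gold (1967).

## 2. Preliminaries

Throughout, $E$ is a real reflexive, strictly convex and smooth Banach space such that $E$ and $E^*$ have the Kadec–Klee property: $y_n\rightharpoonup y$ and $\|y_n\|\to\|y\|$ imply $y_n\to y$. Every Hilbert space qualifies. The set $C\subset E$ is nonempty, closed and convex, and $x_0\in E$ is fixed.

Let $J$ be the normalized duality mapping. Following Alber (1996), put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ge(\|x\|-\|y\|)^2.$$
On a nonempty closed convex set $K$, the function $\phi(\cdot,x_0)$ has a unique minimizer $\Pi_Kx_0$. In a Hilbert space, $\phi(x,y)=\|x-y\|^2$ and $\Pi_K=P_K$. We call $p$ *the nearest fixed point* if it is the unique minimizer of $\phi(\cdot,x_0)$ on $F(T)$.

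The next three lemmas are standard, and we include short proofs.

**Lemma 2.1** *We have $\phi(z,y_n)\to0$ if and only if $y_n\to z$.*

**Proof** Sufficiency follows from $\phi(z,y_n)=\|z\|^2-\|y_n\|^2+2\langle y_n-z,Jy_n\rangle$.

Conversely, let $\phi(z,y_n)\to0$. Then $\|y_n\|\to\|z\|$ and $\langle z,Jy_n\rangle\to\|z\|^2$. By smoothness, the only weak cluster point of $\{Jy_n\}$ is $Jz$, so $Jy_n\to Jz$ by the Kadec–Klee property of $E^*$. Hence $\langle y_n,Jz\rangle\to\|z\|^2$. Strict convexity gives $y_n\rightharpoonup z$, and therefore $y_n\to z$. ∎

**Lemma 2.2** *Let $p$ be the unique minimizer of $\phi(\cdot,x_0)$ on a set $K$. If $\limsup\phi(y_n,x_0)\le\phi(p,x_0)$ and all weak cluster points of $\{y_n\}$ lie in $K$, then $y_n\to p$. In particular, if closed convex sets $K_n$ decrease to $K\ne\emptyset$, then $\Pi_{K_n}x_0\to\Pi_Kx_0$.*

**Proof** The sequence is bounded. Weak lower semicontinuity gives $y_n\rightharpoonup p$ and $\phi(y_n,x_0)\to\phi(p,x_0)$. Thus $\|y_n\|\to\|p\|$, and $y_n\to p$. The points $\Pi_{K_n}x_0$ satisfy both hypotheses because each $K_n$ is weakly closed and contains $K$. ∎

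**Lemma 2.3** *If $T:C\to C$ is fixed-point closed and $\limsup\phi(p,T^nx)\le\phi(p,x)$ for all $x\in C$ and $p\in F(T)$, then $F(T)$ is closed and convex.*

**Proof** Closedness is immediate. Let $z$ lie on the segment between fixed points $p$ and $q$. The affine functions $y\mapsto\phi(y,T^nz)-\phi(y,z)$ have nonpositive upper limit at $p$ and $q$, hence at $z$. By Lemma 2.1, $T^nz\to z$. Thus $Tz=z$. ∎

Let $U$ be the closed unit ball of $\ell^2$, and let $S$ be the right shift.

**Lemma 2.4** *Each of the following mappings $B$ sends $U$ into the unit sphere, has no fixed point, and is uniformly $\Lambda$-Lipschitzian.*

(i) (Baillon, 1979; see also Ma, 2026, Section 4) *$B(tu)=\cos(\pi t/2)e_1+\sin(\pi t/2)Su$ for $0\le t\le1$ and $\|u\|=1$, with $\Lambda=\pi/2$.*

(ii) *$B=-R$, where $R$ is a Lipschitz retraction of $U$ onto the unit sphere, with $\Lambda=\operatorname{Lip}R$.*

A retraction as in (ii) exists by Benyamini and Sternfeld (1983), and then $B^n=(-1)^nR$. We fix one and put $L_0=1+\operatorname{Lip}R$.

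## 3. Main Results

A *weight sequence* is a sequence $\{\omega_n\}\subset[0,1]$ such that
$$\sum_n\lambda_n=\infty,\qquad\text{where }\lambda_n=\min\{\omega_n,\omega_{n+1}\}.$$
Examples are $\omega_n=1$ and $\omega_n=1/n$. For $D\subset C$ and $p\in F(T)\cap D$, let
$$\Gamma_n(p,D)=\sup_{x\in D}\big(\phi(p,T^nx)-\phi(p,x)\big)\in[0,\infty].$$
With the convention $0\cdot\infty=0$, our basic condition is
$$\sum_{n\ge N}\omega_n\Gamma_n(p,D)<\infty\quad\text{for some }N. \tag{4}$$

The function
$$h_n(x,z)=\phi(z,T^nx)+\phi(z,T^{n+1}x)-2\phi(z,x)$$
is continuous and affine in $z$. For a nonempty closed convex $D\subset C$ and $N\ge1$, the *run* $(D,N)$ is defined for $n\ge N$ by
$$C_N=D,\qquad u_n=\Pi_{C_n}x_0,\qquad C_{n+1}=\Big\{z\in C_n:\sum_{m=N}^n\lambda_mh_m(u_m,z)\le1\Big\}. \tag{5}$$
It *stops* if some $C_{n+1}$ is empty. Each step adds one affine inequality, and this inequality contains no error estimate.

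**Lemma 3.1** *Let $T:C\to C$ be fixed-point closed, and consider the run $(D,N)$.*

(i) *If $p\in F(T)\cap D$ and $\sum_{n\ge N}\omega_n\Gamma_n(p,D)\le1/2$, then $p$ belongs to every $C_n$.*

(ii) *Suppose that the run does not stop and that $K=\bigcap C_n\ne\emptyset$, the latter being automatic for bounded $D$. Then $u_n\to z:=\Pi_Kx_0\in F(T)$. Moreover, $T^nu_n\to z$ and $T^{n+1}u_n\to z$ along a common subsequence.*

**Proof** Part (i) follows by summing
$$\lambda_mh_m(u_m,p)\le\omega_m\Gamma_m(p,D)+\omega_{m+1}\Gamma_{m+1}(p,D).$$

In (ii), a bounded $D$ gives $K\neq\emptyset$ by weak compactness. Lemmas 2.2 and 2.1 give $u_n\to z$ and $\phi(z,u_n)\to0$. Put $d_m=\phi(z,T^mu_m)+\phi(z,T^{m+1}u_m)$. Since $z\in K$,
$$\sum_{m=N}^n\lambda_m\big(d_m-2\phi(z,u_m)\big)\le1\quad\text{for all }n\ge N.$$
If $\liminf d_m>0$, the left side would tend to infinity. Hence $d_m\to0$ along a subsequence. Along it, $T^mu_m\to z$ and $T(T^mu_m)\to z$ by Lemma 2.1. Thus $Tz=z$. ∎

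A *trial sequence* is a sequence $D_1,D_2,\dots$ of nonempty bounded closed convex subsets of $C$ in which every term occurs infinitely often.

**Theorem 3.1** *Let $T:C\to C$ be fixed-point closed. Fix a weight sequence and a trial sequence. Starting from $j=N=1$ and $C_1=D_1$, define for $n\ge1$*
$$\begin{aligned}
&x_n=\Pi_{C_n}x_0,\\
&C_{n+1}=\Big\{z\in C_n:\sum_{m=N}^n\lambda_mh_m(x_m,z)\le1\Big\},\\
&\text{if this set is empty, replace }(j,N,C_{n+1})\text{ by }(j+1,n+1,D_{j+1}).
\end{aligned} \tag{6}$$

(i) *If (4) holds for some term $D$ of the trial sequence and some $p\in F(T)\cap D$, then only finitely many restarts occur, and $\{x_n\}$ converges strongly to a fixed point of $T$.*

(ii) *If $p$ is the nearest fixed point, $p\in D_1$ and $\sum_{n\ge1}\omega_n\Gamma_n(p,D_1)\le1/2$, then no restart occurs and $x_n\to p$. In this part $D_1$ may be unbounded.*

**Proof** (i) The algorithm performs successive runs $(D_j,N_j)$ with $N_1<N_2<\cdots$. Suppose there are infinitely many. By (4), some $j$ satisfies both $D_j=D$ and $\sum_{n\ge N_j}\omega_n\Gamma_n(p,D)\le1/2$. By Lemma 3.1(i) this run never stops, a contradiction. So there is a last run, and Lemma 3.1(ii) applies to it.

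(ii) By Lemma 3.1, $p\in K=\bigcap C_n$ and $x_n\to z=\Pi_Kx_0\in F(T)$. Since $\phi(z,x_0)\le\phi(p,x_0)$, we have $z=p$. ∎

**Corollary 3.1** *Let $T:C\to C$ be fixed-point closed with $F(T)\ne\emptyset$.*

(i) *Let $E$ be a Hilbert space and $C$ separable. Let the trial sequence list the sets $\{x\in C:\|x-u\|\le1/l\}$, with $l\in\mathbb N$ and $u$ in a countable dense subset of $C$. Suppose that for some $p\in F(T)$ and $\rho>0$ the numbers*
$$G_n(p,\rho)=\sup\{\|T^nx-p\|-\|x-p\|:x\in C,\ \|x-p\|\le\rho\}$$
*tend to zero and satisfy $\sum_{n\ge N}\omega_nG_n(p,\rho)<\infty$ for some $N$. Then (6) converges strongly to a fixed point.*

(ii) *Let $E$ be a Hilbert space, $C$ bounded and $\sum G_n\le M<\infty$. With $D_1=C$ and $\omega_n=(1+4M\operatorname{diam}C)^{-1}$, the sequence (6) converges strongly to $P_{F(T)}x_0$.*

(iii) *Let the numbers $\xi_n$ in (3) tend to zero. With $D_1=C$ and suitable weights depending only on $\{\xi_n\}$, the sequence (6) converges strongly to $\Pi_{F(T)}x_0$.*

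**Proof** For (i), choose $u,l$ with $\|u-p\|\le1/l\le\rho/2$. The corresponding set $D$ contains $p$, and $\Gamma_n(p,D)\le G_n(p,\rho)(G_n(p,\rho)+2\rho)$. So (4) holds.

In (ii) and (iii), the nearest fixed point $p$ exists by Lemma 2.3. For (ii), use $\Gamma_n(p,C)\le2G_n\operatorname{diam}C$. For (iii), choose $n_1<n_2<\cdots$ with $\xi_{n_l}+\xi_{n_l+1}\le2^{-l-1}$, and put $\omega_n=1$ at the indices $n_l,n_l+1$ and $\omega_n=0$ elsewhere. In both cases Theorem 3.1(ii) applies. ∎

Part (i) imposes no inequality away from $p$. For example, it covers $Tx=x^2$ on $\mathbb R$, which has unbounded orbits and a nonconvex fixed point set. By Hölder's inequality, the single choice $\omega_n=1/n$ handles local errors in every $\ell^r$, $1\le r<\infty$.

**Remark 3.1** The last step of Puturong's proof deduces from $Tx_n-x_n\to0$ that weak cluster points are fixed. The Opial argument given there produces a contradiction only for $L\le1$. In fact, demiclosedness can fail under the hypotheses of that theorem. On $[0,1]\times U$, let
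$$T(s,w)=(\max\{s,1-\|w\|\},Sw).$$
This mapping is uniformly $\sqrt2$-Lipschitzian, with $F(T)=\{(1,0)\}$ and $G_n=0$. The points $y_n=(0,n^{-1/2}(e_1+\dots+e_n))$ satisfy $Ty_n-y_n\to0$ and $y_n\rightharpoonup(0,0)$. Corollary 3.1(ii) is independent of that step. We make no assertion about the scheme (2) itself.

When demiclosedness does hold, the numerical bound in Theorem 3.1(ii) can be removed.

**Theorem 3.2** *Let $T:C\to C$ with $I-T$ demiclosed at zero. Fix a weight sequence and a trial sequence. Suppose that the nearest fixed point $p$ exists and satisfies (4) for some term $D\ni p$ of the trial sequence.*

*Perform the runs $(D_j,j)$, $j\ge1$, in parallel, and denote their points by $u_{j,n}$. For $n\ge j$, put $b_{j,n}=\phi(u_{j,n},x_0)$, or $b_{j,n}=\infty$ if that point is undefined. Let*
$$Y_n=\{T^mu_{j,m}:j\le m\le n,\ u_{j,m}\text{ is defined}\}.$$
*Let $k_n$ be the largest $k\in\{1,\dots,n\}$ for which some $y\in Y_n$ satisfies*
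$$\|Ty-y\|\le\frac1k,\qquad\phi(y,x_0)\le\frac1k+\min_{j\le k}b_{j,n}, \tag{7}$$
*and let $x_n$ be such a $y$. If there is no such $k$, put $x_n=u_{1,1}$. Then $x_n\to p$.*

**Proof** The mapping is fixed-point closed. Put $d=\phi(p,x_0)$. Each run either stops or converges to a fixed point, so $\lim_nb_{j,n}\ge d$ for every $j$.

By (4) and Lemma 3.1(i), there is an index $i$ such that $p$ lies in all the sets of the $i$-th run. Thus $b_{i,n}\le d$ for all $n\ge i$, and the limit of that run is $p$.

Fix $k$. By Lemma 3.1(ii), some $y=T^mu_{i,m}$ satisfies $\|Ty-y\|\le1/k$ and $\phi(y,x_0)\le d+1/(2k)$. For all large $n$ we have $y\in Y_n$ and $\min_{j\le k}b_{j,n}\ge d-1/(2k)$, so (7) holds. Hence $k_n\to\infty$.

Once $k_n\ge i$, (7) gives $\|Tx_n-x_n\|\le1/k_n$ and $\phi(x_n,x_0)\le d+1/k_n$. By demiclosedness, all weak cluster points of $\{x_n\}$ are fixed. Lemma 2.2 completes the proof. ∎

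We turn to the converse and work in Hilbert spaces. A *method on $C$* is a deterministic rule that, at step $i$, uses the answers $Tz_1,\dots,Tz_{i-1}$ to produce an output $x_i$ and a new query $z_i\in C$. The rule may depend on the class of mappings considered, and no computability restriction is imposed. An algorithm with finitely many evaluations of $T$ per output, such as (6), takes this form after repeating outputs.

Our examples act on
$$C_*=U\times[-1,2]\times U\subset\ell^2\oplus\mathbb R\oplus\ell^2,$$
whose points are written $x=(v,s,w)$. Call a triple $(g,\alpha,\beta)$ *admissible* if:

- $g:U\to U$ is nonexpansive and has a fixed point $v^*$ with $\Delta_n:=\sup_{v\in U}\|g^nv-v^*\|\to0$;
- $\alpha,\beta:U\to[0,2]$ are $2$-Lipschitz, $\alpha\circ g\le\alpha$, $\beta\circ g\le\beta$ and $\alpha(v^*)\beta(v^*)=0$.

The next lemma lets an arbitrarily small value of $\alpha(v^*)$ or $\beta(v^*)$ decide at which end of a segment the fixed point lies.

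**Lemma 3.2** *Let $B,\Lambda$ be as in Lemma 2.4, and let $L>\Lambda$. To every admissible triple one can assign a mapping $T:C_*\to C_*$ with the following properties.*

(i) *$T(v,s,w)$ depends on the triple only through $g(v)$ and the values of $\alpha,\beta$ at $v$ and $g(v)$.*

(ii) *$T$ is uniformly $L$-Lipschitzian.*

(iii) *$F(T)=\{(v^*,\tau,0):0\le\tau\le1,\ \alpha(v^*)\tau+\beta(v^*)(1-\tau)=0\}\ne\emptyset$.*

(iv) *For $x=(v,s,w)\in C_*$, $p\in F(T)$ and $n\ge1$,*
$$\|T^nx-p\|^2-\|x-p\|^2\le3\|g^nv-v^*\|-\|v-v^*\|^2.$$
*In particular, $G_n\le\sqrt{3\Delta_n}$.*

(v) *If $B=-R$, then $I-T$ is demiclosed at zero.*

**Proof** Let $0<\theta\le1/4$ be small, depending only on $L$ and $\Lambda$. The constants in $O(\theta)$ below are absolute. For $\sigma,t\in[0,1]$ and $\eta\in U$, put
$$r(v,\sigma)=\theta\big(\alpha(v)\sigma+\beta(v)(1-\sigma)\big),\qquad\gamma(v)=\theta(\alpha(v)-\beta(v)),$$
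$$\chi(\gamma,t)=\frac{\gamma t^2}{1+\sqrt{1-\gamma^2t^2}},\qquad
\Xi(v,\sigma,\eta)=\big(v,\ \sigma-r(v,\sigma)\chi(\gamma(v),\|\eta\|),\ r(v,\sigma)\eta\big).$$
The functions $r$ and $\gamma$ are bounded in absolute value by $2\theta$ and are $O(\theta)$-Lipschitz. For $|\gamma|\le1/2$, the function $\chi$ is smooth, with $|\chi|\le|\gamma|t$ and $|\partial_t\chi|\le2|\gamma|$.

We have $2\chi=\gamma(\chi^2+t^2)$ and $r(v,\sigma)-r(v,\tau)=\gamma(v)(\sigma-\tau)$. Writing $r=r(v,\sigma)$ and $\chi=\chi(\gamma(v),t)$, we obtain for $\tau\in[0,1]$
$$(\sigma-r\chi-\tau)^2+r^2t^2=(\sigma-\tau)^2+r(v,\sigma)\,r(v,\tau)(\chi^2+t^2). \tag{8}$$

For $r\ge0$, let $\eta_r(w)=w/\max\{r,\|w\|\}$, with $\eta_0(0)=0$. If a scalar or vector function $f$ on $U$ is bounded by $M_0$ and is $M_1$-Lipschitz, then for $0\le t\le r$ and $0\le t'\le r'$,
$$\|tf(\eta_r(w))-t'f(\eta_{r'}(w'))\|\le M_0|t-t'|+M_1(\|w-w'\|+|r-r'|). \tag{9}$$
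This is clear for $t=0$. Otherwise it follows from $t\le r$ and the two estimates
$$\|\eta_r(w)-\eta_r(w')\|\le\|w-w'\|/r,\qquad\|\eta_r(w')-\eta_{r'}(w')\|\le|r-r'|/r.$$

*Definition of $T$.* By (9) and the smoothness of $\chi$, the function
$$\kappa(v,\sigma,w)=r(v,\sigma)\,\chi\big(\gamma(v),\|\eta_{r(v,\sigma)}(w)\|\big)$$
is $O(\theta)$-Lipschitz. For small $\theta$, the contraction principle gives a unique solution $\sigma(x)\in[0,1]$ of
$$\sigma=P_{[0,1]}\big(s+\kappa(v,\sigma,w)\big), \tag{10}$$
and $|\sigma(x)-\sigma(x')|\le|s-s'|+O(\theta)\|x-x'\|$. Put
$$\eta(x)=\eta_{r(v,\sigma(x))}(w),\qquad Tx=\Xi\big(gv,\sigma(x),B\eta(x)\big).$$
Then $T(C_*)\subset C_*$, and (i) holds.

If $x=\Xi(v,\sigma,\eta)$, then $\sigma$ solves (10), so $\sigma(x)=\sigma$. Also $\eta(x)=\eta$ when $r(v,\sigma)>0$. When $r(v,\sigma)=0$, we have $r(gv,\sigma)=0$, so $\Xi(gv,\sigma,\cdot)$ is constant. Induction therefore gives, for every $x\in C_*$,
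$$T^nx=\Xi\big(g^nv,\sigma(x),B^n\eta(x)\big),\qquad n\ge1. \tag{11}$$

*Proof of (ii).* The functions $r_n(x)=r(g^nv,\sigma(x))$, $n\ge0$, are $O(\theta)$-Lipschitz uniformly in $n$, and $r_n\le r_0$. Use (11), the equality $\|B^n\eta\|=1$, and (9) with $f=B^n$. The three components of $T^nx-T^nx'$ are then bounded in norm by
$$\|v-v'\|,\qquad|s-s'|+O(\theta)\|x-x'\|,\qquad\Lambda\|w-w'\|+\Lambda\,O(\theta)\|x-x'\|.$$
Since $\Lambda\ge1$, we get $\operatorname{Lip}T^n\le\Lambda(1+O(\theta))\le L$ for small $\theta$.

*Proof of (iii).* A fixed point has the form $x=\Xi(v^*,\sigma(x),B\eta(x))$. If $r(v^*,\sigma(x))>0$, then $\eta(x)=B\eta(x)$, which is impossible. Hence $x$ lies in the stated set. Conversely, each point of that set is fixed by the definition of $T$. The set is nonempty because $\alpha(v^*)\beta(v^*)=0$.

*Proof of (iv).* Write $\sigma=\sigma(x)$, $r=r(v,\sigma)$, $\kappa=\kappa(v,\sigma,w)$ and $t=\|\eta(x)\|$. Then $|\kappa|\le rt\le\|w\|$. We claim that
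$$(s-\tau)^2+\|w\|^2\ge(\sigma-\tau)^2\quad\text{for }\tau\in[0,1]. \tag{12}$$
This is clear if $|\sigma-\tau|\le|\kappa|$. Otherwise $\sigma-\kappa-\tau$ has the sign of $\sigma-\tau$. By (10), $(s+\kappa-\sigma)(\sigma-\tau)\ge0$. Thus $|s-\tau|\ge|\sigma-\kappa-\tau|$, and (8) gives (12).

Now let $p=(v^*,\tau,0)\in F(T)$ and $d=\|g^nv-v^*\|\le2$. Since $r(v^*,\tau)=0$, we have $r(g^nv,\tau)\le2\theta d$. By (8) and (11),
$$\|T^nx-p\|^2\le d^2+(\sigma-\tau)^2+8\theta^2d\le(\sigma-\tau)^2+3d.$$
Together with (12), this proves (iv).

*Proof of (v).* Let $x_i=(v_i,s_i,w_i)\rightharpoonup x$ and $Tx_i-x_i\to0$. Since $\|v_i-v^*\|\le n\|gv_i-v_i\|+\Delta_n$ for every $n$, we have $v_i\to v^*$.

By (ii), $T^2x_i-Tx_i\to0$. The third component of this difference has norm $r_1(x_i)+r_2(x_i)$, because $B^n=(-1)^nR$. Pass to a subsequence with $\sigma(x_i)\to\tau$. Then $r(v^*,\tau)=0$ and $Tx_i\to(v^*,\tau,0)\in F(T)$. This limit equals $x$. ∎

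Call $g:\ell^2\to\ell^2$ *simple* if $\operatorname{Lip}g<1$ and $g=P_Z\circ g\circ P_Z$ for some finite-dimensional subspace $Z$. The next lemma moves the fixed point of such a mapping without changing finitely many prescribed values.

**Lemma 3.3** *Let $g$ be simple with fixed point $c$. Let $A\subset\ell^2\setminus\{c\}$ be finite, let $u\in\ell^2$, and let $\mu>0$. There is a simple $g'$, with fixed point $c'$, such that $g'=g$ on $A$ and*
$$\sup\|g'-g\|\le\mu,\qquad\|c'-c\|=\mu,\qquad\|c'-v\|\ge\mu\ \ (v\in A),\qquad c'\notin\{u,g'u\}.$$
*If $\max\{\operatorname{Lip}g,3/4\}<q<1$ and $\mu$ is small enough, we can also arrange $\operatorname{Lip}g'<q$.*

**Proof** Enlarge $Z$ to contain $A$ and $u$, and choose a unit vector $f\perp Z$. Let $b:Z\to[0,1]$ be a Lipschitz function with $b(c)=1$ and $b=0$ on $A$, and put $M=\operatorname{Lip}b$. For $0<\nu<1$, set
$$g'v=gv+\big[(1-\nu)P_{[0,\mu]}\langle v,f\rangle+\nu\mu\,b(P_Zv)\big]f.$$
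Orthogonality and convexity of the square give
$$(\operatorname{Lip}g')^2\le\max\{(\operatorname{Lip}g)^2+\nu\mu^2M^2,\ 1-\nu\}.$$
This is less than $1$ for small $\nu$. For the last assertion, take $\nu=1/2$ and $\mu$ small.

The fixed point is $c'=c+\mu f$. The bracket lies in $[0,\mu]$, vanishes on $A$, and is less than $\mu$ at $u$. The remaining assertions follow. ∎

We call the passage from $g$ to $g'$ a *move of size $\mu$*.

Let $\mathcal G$ be a nonempty family of nonincreasing sequences tending to zero. For bounded $C$, let $\mathcal T(\mathcal G,C)$ consist of the fixed-point closed mappings $T:C\to C$ with $F(T)\neq\emptyset$ and
$$\sum_n\max\{G_n-\zeta_n,0\}<\infty\quad\text{for some }\zeta\in\mathcal G.$$
For $\mathcal G=\{0\}$ this is Puturong's condition $\sum G_n<\infty$.

**Theorem 3.3** *For such a family $\mathcal G$, the following are equivalent.*

(a) *There is a weight sequence with $\sum\omega_n\zeta_n<\infty$ for every $\zeta\in\mathcal G$.*

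(b) *For every nonempty bounded closed convex subset $C$ of a Hilbert space, one method converges strongly to a fixed point for every $T\in\mathcal T(\mathcal G,C)$.*

(c) *For some $L>\pi/2$, one method converges weakly to a fixed point for every uniformly $L$-Lipschitzian $T\in\mathcal T(\mathcal G,C_*)$.*

(d) *One method converges weakly to a fixed point for every uniformly $L_0$-Lipschitzian $T\in\mathcal T(\mathcal G,C_*)$ with $I-T$ demiclosed at zero.*

**Proof** Under (a), each $T\in\mathcal T(\mathcal G,C)$ has $\sum\omega_nG_n<\infty$. Theorem 3.1(i), with all $D_j=C$, gives (b). Clearly (b) implies (c) and (d).

Now fix a method as in (c) or (d). We use Lemma 3.2 with Baillon's mapping in case (c), and with $B=-R$ in case (d). Given positive integers $k_1<k_2<\cdots$, we shall construct a mapping on which the outputs oscillate. The integers will be chosen at the end.

*The data.* We maintain a simple mapping $g$, a finite set $A\subset U$ not containing its fixed point, and $1$-Lipschitz functions $a_i:U\to[0,1]$, one for each stage begun. These determine
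$$\alpha(v)=\max\Big\{\|v-gv\|,\sup_{i\text{ odd}}a_i(v)\Big\},\qquad
\beta(v)=\max\Big\{\|v-gv\|,\sup_{i\text{ even}}a_i(v)\Big\}, \tag{13}$$
where an empty supremum is zero.

A query $(v,s,w)$ is answered by the mapping of the current triple, and then $v$ and $gv$ are added to $A$. No later operation will change $g$, $\alpha$ or $\beta$ on $A$. By Lemma 3.2(i), earlier answers therefore remain correct.

Initially $A=\emptyset$ and $g=g_0=0$. Put $q_0=1/2$ and $\varepsilon_0=\delta_0=1$.

*Stage $j\ge1$.* Set
$$\delta_j=\min\Big\{\frac{\delta_{j-1}}2,\ \frac{1-q_{j-1}}{12}\min\{\varepsilon_{j-1},k_j^{-2}\}\Big\}. \tag{14}$$
Choose $0<\varepsilon_j\le\delta_j/4$ with $\varepsilon_j\le\|v-gv\|$ for all $v\in A$. Temporarily let $a_j\equiv\varepsilon_j$. This leaves (13) unchanged on $A$. Fix $q$ with $\max\{\operatorname{Lip}g,3/4\}<q<1$.

Consider the following infinite continuation of the method. Before answering the $i$-th new query $(v,s,w)$, make a move with $u=v$. Take its size at most $2^{-i-1}\delta_j$, and small enough to keep $\operatorname{Lip}g<q$. By Lemma 3.3, the fixed point stays outside the enlarged set $A$.

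The mappings $g$ converge uniformly to a $q$-contraction $\hat g$. We check below that its triple (13) is admissible and that $a_1,\dots,a_{j-1}$ vanish at its fixed point. By Lemma 3.2, the associated mapping $\hat T$ has $\sum G_n<\infty$, so it lies in the class on which the method succeeds. It has a unique fixed point, whose middle coordinate is $\tau_j=0$ for odd $j$ and $\tau_j=1$ for even $j$.

All answers given so far, including those of the continuation, are values of $\hat T$. Hence the middle coordinates of the outputs tend to $\tau_j$. Stop at the first output, after at least one new answer, whose middle coordinate is within $1/4$ of $\tau_j$. Discard the rest of the continuation.

Finally, make a move of size $2\varepsilon_j$, with $u=0$. Denote the resulting mapping by $g_j$, its fixed point by $c_j$, and its Lipschitz constant by $q_j<1$. Replace $a_j$ permanently by
$$a_j(v)=\min\big\{\varepsilon_j,\ \max\{\|v-c_j\|-\varepsilon_j,0\}\big\}.$$
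Since $\|v-c_j\|\ge2\varepsilon_j$ on $A$, no value on $A$ changes. This ends stage $j$.

*Admissibility.* The moves of stage $j$ have total size at most $\delta_j$, and the same is true of its infinite continuation. As $\sum_{j\ge1}\delta_j\le1$, every $g$ takes values in $U$.

Let $g$ be any mapping arising after a completed stage $j\ge1$, or a uniform limit of such mappings. Then $\sup\|g-g_j\|\le2\delta_{j+1}$, so by (14),
$$\|gv-c_j\|\le q_j\|v-c_j\|+2\delta_{j+1}\le\max\{\|v-c_j\|,\varepsilon_j\}. \tag{15}$$
Hence $a_j\circ g\le a_j$. A fixed point $v^*$ of $g$ satisfies
$$\|v^*-c_j\|\le\frac{2\delta_{j+1}}{1-q_j}\le\varepsilon_j, \tag{16}$$
so $a_j(v^*)=0$.

Since $g$ is nonexpansive, $\|v-gv\|$ is $2$-Lipschitz and does not increase along orbits. At $v^*$, the only possible nonzero term in (13) is the temporary constant of the current stage. Thus every triple used above is admissible.

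*The limit mapping.* The $g_j$ converge uniformly to a nonexpansive $g$, and the $c_j$ converge to a fixed point $v^*$ of $g$. Iterating the first inequality of (15), and using (16) and (14), gives
$$\Delta_n\le2q_j^n+\frac{4\delta_{j+1}}{1-q_j}\le2q_j^n+\frac1{3k_{j+1}^2}\qquad(j,n\ge1).$$
So $\Delta_n\to0$, and the triple (13) formed with all the $a_j$ is admissible. Its mapping $T$ satisfies
$$G_n\le\sqrt{6q_j^n}+\frac1{k_{j+1}}\qquad(j,n\ge1). \tag{17}$$

This mapping agrees with every retained answer. When the method is applied to $T$, the middle coordinate of its output is therefore at most $1/4$ infinitely often and at least $3/4$ infinitely often. The outputs do not converge weakly.

*Choice of the $k_j$.* Fix the choices in the construction so that the first $j$ stages depend only on $k_1,\dots,k_j$. For each $k$, only finitely many increasing lists of positive integers end in $k$. Hence there is a strictly increasing function $N:\mathbb N\to\mathbb N$ such that, for every list,
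$$\sqrt{6q_j^n}\le n^{-2}\quad\text{whenever }n\ge N(k_j).$$
Put $\omega_n=1$ at the indices $N(l^2)$ and $N(l^2)+1$, $l\ge1$, and $\omega_n=0$ elsewhere. This is a weight sequence.

Suppose that $\sum\omega_n\zeta_n=\infty$ for some $\zeta\in\mathcal G$. Since $\sum\omega_n\zeta_n\le2\sum_l\zeta_{N(l^2)}$, infinitely many $k$ satisfy $\zeta_{N(k)}\ge1/k$. Take these as $k_1<k_2<\cdots$. For $N(k_j)\le n<N(k_{j+1})$, (17) gives
$$G_n\le n^{-2}+\zeta_{N(k_{j+1})}\le n^{-2}+\zeta_n.$$
So $T\in\mathcal T(\mathcal G,C_*)$. By Lemma 3.2, $T$ also has the other properties required in (c) or (d). The method must then converge on $T$, a contradiction. Thus these weights satisfy (a). ∎

**Corollary 3.2** *Let $L>\pi/2$. No method converges weakly to a fixed point for all uniformly $L$-Lipschitzian $T:C_*\to C_*$ with $F(T)\ne\emptyset$ and $G_n\to0$. This remains true if one also assumes that each $x\in C_*$ has an index $n(x)$ with*
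$$\|T^nx-p\|\le\|x-p\|\quad\text{for all }p\in F(T)\text{ and }n\ge n(x).$$

**Proof** Let $\mathcal G$ consist of all nonincreasing null sequences. For any weight sequence, $\zeta_n=(1+\omega_1+\dots+\omega_n)^{-1}$ belongs to $\mathcal G$, and $\sum\omega_n\zeta_n=\infty$ by the Abel–Dini theorem. So (a) fails.

The proof that (c) implies (a) applies the method only to mappings from Lemma 3.2. By part (iv) of that lemma, these have $G_n\to0$. They also have the additional property, because the right side of the inequality in (iv) is zero if $v=v^*$ and is eventually negative otherwise. ∎

**Remark 3.2** Corollary 3.2 shows that the supremum over a neighbourhood in Corollary 3.1(i) cannot be replaced by a separate summability condition at each point.

Ma (2026) proved that, for $L<\pi/2$, uniformly $L$-Lipschitzian self-mappings of nonempty bounded closed convex sets in Hilbert space have fixed points. Thus no other choice of $B$ lowers the constant in our construction, and we claim no converse for $L\le\pi/2$. We also leave open whether demiclosedness can be omitted from Theorem 3.2 by using a different method.

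## References

Alber, Ya. I. (1996). Metric and generalized projection operators in Banach spaces: properties and applications. In *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type* (pp. 15–50). Marcel Dekker.

Baillon, J.-B. (1979). Quelques aspects de la théorie des points fixes dans les espaces de Banach I. *Séminaire d'Analyse Fonctionnelle 1978–1979*, École Polytechnique.

Bakushinskii, A. B. (1984). Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Comput. Math. Math. Phys.*, 24(4), 181–182.

Bauschke, H. H., Chen, J., & Wang, X. (2014). A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition. *J. Nonlinear Convex Anal.*, 15, 129–135.

Benyamini, Y., & Sternfeld, Y. (1983). Spheres in infinite-dimensional normed spaces are Lipschitz contractible. *Proc. Amer. Math. Soc.*, 88, 439–445.

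Gold, E. M. (1967). Language identification in the limit. *Information and Control*, 10, 447–474.

Hao, Y. (2013). Some results on a modified Mann iterative scheme in a reflexive Banach space. *Fixed Point Theory Appl.*, 2013:227.

Kim, T. H., & Xu, H. K. (2006). Strong convergence of modified Mann iterations for asymptotically nonexpansive mappings and semigroups. *Nonlinear Anal.*, 64, 1140–1152.

Ma, Y. (2026). The sharp fixed-point threshold for uniformly Lipschitzian maps on Hilbert and CAT(0) spaces. arXiv:2612.05799.

Nakajo, K., & Takahashi, W. (2003). Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups. *J. Math. Anal. Appl.*, 279, 372–379.

Puturong, N. Strong convergence theorem according to hybrid methods for mapping asymptotically quasi-nonexpansive types. *Journal of Mathematics Research*.

Qin, X., Su, Y., & Shang, M. (2008). Strong convergence theorems for asymptotically nonexpansive mappings by hybrid methods. *Kyungpook Math. J.*, 48, 133–142.

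Qin, X., & Wang, L. (2012). On asymptotically quasi-φ-nonexpansive mappings in the intermediate sense. *Abstr. Appl. Anal.*, 2012, Article ID 636217.

Sahu, D. R., & Jung, J. S. (2003). Fixed-point iteration processes for non-Lipschitzian mappings of asymptotically quasi-nonexpansive type. *Int. J. Math. Math. Sci.*, 2003, 2075–2081.

Takahashi, W., Takeuchi, Y., & Kubota, R. (2008). Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. *J. Math. Anal. Appl.*, 341, 276–286.
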